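# Sharp Divergence Bounds for Permutation Mixtures under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A shuffled sample from $n$ different distributions is often analysed as if it were an i.i.d. sample from their average. The known bounds on the error of this approximation are tight only in special cases, and no matching general lower bound is available at finite sample size. We determine the error for every $n$ and every choice of distributions, up to absolute constants. Both the Kullback–Leibler divergence and $\log(1+\chi^2)$ are equivalent to one explicit functional of the overlap matrix, and the same holds for every subsample. This gives a necessary and sufficient condition for i.i.d. guarantees to transfer to heterogeneous data. It also closes the gaps that Liang and Han left open for Gaussian location and scale families.

## 1 Introduction

Most guarantees in learning theory are proved for i.i.d. data, while pooled datasets usually come from many different sources. A common remedy is the mean-field approximation, which treats each observation as a draw from the average source. This work determines how accurate that approximation is.

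Let $P_1,\dots,P_n$, $n\ge2$, be probability measures on a common space, with average $\bar P$. Draw one observation from each, independently, and shuffle the results. The law of the outcome is the *permutation mixture*, which we compare with its i.i.d. counterpart:
$$
\mathbb P_n=\frac1{n!}\sum_{\pi\in S_n}\bigotimes_{j=1}^nP_{\pi(j)},\qquad \mathbb Q_n=\bar P^{\otimes n}.
$$

Han and Niles-Weed (2024) showed that these laws can stay close however large $n$ is. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the overlap matrix, defined in Section 2. They proved that
$$
1+\chi^2(\mathbb P_n\|\mathbb Q_n)\le\prod_{i\ge2}(1-\lambda_i)^{-1}.\tag{1}
$$
Liang and Han (2025, Theorem 1.5) obtained the lower bound $\prod_{i\ge2}(1-\lambda_i^2)^{-1/2}$ for the worst case over all sample sizes and all instances from a family.

These results leave three questions open. First, the two bounds involve $\sum\lambda_i$ and $\sum\lambda_i^2$, whose ratio is unbounded. Second, as Liang and Han point out, their lower bound has no general counterpart at finite $n$. It also concerns only $\chi^2$, which can be large even when no test separates two laws. Third, the order of the divergence is unknown for multivariate Gaussian location families and for the Gaussian scale family.

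We answer these questions as follows.

- For every instance, we show that $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)$ and $\log(1+\chi^2(\mathbb P_n\|\mathbb Q_n))$ are within absolute constants of an explicit functional $\Psi$. This functional also decides whether the two laws merge, remain contiguous, or separate; see Section 2.
- We show that the lower bound of Liang and Han is tight for every family, up to a constant in the exponent, and we determine the missing Gaussian rates; see Section 3.
- We show by example that no function of the eigenvalues alone can replace $\Psi$; see Section 5.

## 2 Mean-Field Approximation under Data Heterogeneity

For $m\le n$, let $\mathbb P_m$ be the law of the first $m$ coordinates under $\mathbb P_n$, and let $\mathbb Q_m=\bar P^{\otimes m}$. We make no assumption on $P_1,\dots,P_n$. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

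### 2.1 Basics of Permutation Mixtures

Let $w_i=n^{-1}\,\mathrm dP_i/\mathrm d\bar P$. The probability vector $w(x)$ is the posterior law of the source of an observation $x$. The *overlap matrix* is
$$
A_{ij}=\int w_j\,\mathrm dP_i=n\int w_iw_j\,\mathrm d\bar P .
$$
It is positive semidefinite and doubly stochastic. Put $J=\mathbf 1\mathbf 1^\top/n$ and $B=A-J$. Then $B$ belongs to the set $\mathcal M$ of real symmetric matrices $M$ with $0\preceq M\preceq I$ and $M\mathbf 1=0$.

The centred vector $\tilde w=w-\mathbf 1/n$ satisfies
$$
\int\tilde w\,\mathrm dP_i=Be_i,\qquad\int\tilde w\tilde w^\top\mathrm d\bar P=\frac Bn,\qquad
\mathbb E_{\mathbb P_n}\big[\tilde w(X_1)\tilde w(X_2)^\top\big]=-\frac{B^2}{n(n-1)}.\tag{2}
$$
The last identity follows from the first and $B\mathbf 1=0$.

**Where the comparison is used.** It arises in at least three settings.

1. **Learning from pooled sources.** A procedure that ignores the order of its data has the same law under $\bigotimes_iP_i$ and under $\mathbb P_n$.
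2. **Compound decisions.** Empirical Bayes methods treat fixed parameters as i.i.d. draws from their empirical distribution.
3. **Noisy de Finetti theorems.** The laws $\mathbb P_m$ and $\mathbb Q_m$ describe sampling without and with replacement, observed through a channel.

### 2.2 Instance-Wise Divergence Bounds

For $M\in\mathcal M$ and $0\le t<1$, define
$$
G_i(t)=\big[M^2(I-tM^2)^{-1}\big]_{ii}=\sum_{k\ge1}t^{k-1}(M^{2k})_{ii},\qquad
\Psi(M)=\sum_{i=1}^n\int_0^1\min\{1,G_i(t)\}\,\mathrm dt .
$$
For $M=B$, the function $G_i$ is a discounted count of the excess returns to $i$ of the random walk with kernel $A^2$. Without the truncation at 1, the functional would be a log-determinant. Since also $G_i(t)\ge(M^2)_{ii}$ and $(M^2)_{ii}\le1$, we have
$$
\operatorname{tr}M^2\le\Psi(M)\le\min\{n,\,-\log\det(I-M^2)\}.\tag{3}
$$

**Theoretical guarantees.** Our main result is proved in Appendices A–C.

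**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $2\le m\le n$ and all $P_1,\dots,P_n$,*
$$
c\,\Psi(\rho B)\le\mathrm{KL}(\mathbb P_m\|\mathbb Q_m)\le\log\big(1+\chi^2(\mathbb P_m\|\mathbb Q_m)\big)\le C\,\Psi(\rho B),\qquad\rho=\frac{m-1}{n-1}.
$$

The full sample corresponds to $\rho=1$. If $\rho\lambda_2$ is bounded away from 1, both quantities are of order $\rho^2\sum_{i\ge2}\lambda_i^2$. In particular, the term $\sum_{i\ge2}\lambda_i$ in the exponent of (1) is unnecessary.

The next result describes what a test can detect; see Appendix D.

**Theorem 2.2.** *Write $\Psi=\Psi(B)$. Then*
$$
\tfrac12e^{-C\Psi}\le1-\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\le C\Psi^{-1/2}.
$$
*Moreover, along any sequence of instances:*

1. *$\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\to0$ if and only if $\Psi\to0$;*
2. *$\mathbb P_n$ is contiguous to $\mathbb Q_n$ if and only if $\Psi$ is bounded;*
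3. *$\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\to1$ if and only if $\Psi\to\infty$.*

Part 2 is an exact transfer criterion. Consider the symmetric failure events whose probability vanishes under i.i.d. sampling from $\bar P$. All of them have vanishing probability under $\bigotimes_iP_i$ precisely when $\Psi$ stays bounded.

**Sketch of Proof.** The $\chi^2$ divergence is a normalized permanent, hence a moment of a complex Gaussian vector. We first integrate out the directions with small eigenvalues. Their first-order contribution cancels because $\log|z|^2$ is harmonic, and a transport inequality bounds the remainder by the sum of their squares. We then rescale each row and column by its own factor, which produces the truncation in $\Psi$.

The lower bound has two parts. Predicting each observation from the previous ones gives $\mathrm{KL}\ge\rho^2\operatorname{tr}B^2/8$. Next, the eigenvalues near 1 define a quadratic statistic that is small under $\mathbb P_m$. Under $\mathbb Q_m$, its Laplace transform is bounded by the partition function of a system of rotators with Gaussian couplings. Integration by parts bounds the energy of this system from below by the same truncated quantities that appear in the upper bound.

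## 3 Worst-Case Divergence over a Family

For a family $\mathcal P$, let $\Delta_n(\mathcal P)$ be the supremum of $\log(1+\chi^2)$ over instances of size at most $n$ with members in $\mathcal P$. Put $\Delta(\mathcal P)=\sup_n\Delta_n(\mathcal P)$. By Theorem 2.1, the statements of this section also hold for KL. Their proofs are in Appendix E.

**Spectral characterization.** When the sample size is unrestricted, the truncation disappears.

**Theorem 3.1.** *For every family, $\Delta(\mathcal P)\asymp\sup\sum_{i\ge2}-\log(1-\lambda_i^2)$, where the supremum is over all finite instances from $\mathcal P$.*

**Geometric bounds.** Let $\mathsf C$ be the $\chi^2$ capacity of $\mathcal P$. We use only that it bounds $\operatorname{tr}B=n^{-1}\sum_i\chi^2(P_i\|\bar P)$. Following Liang and Han, let $\mathsf D_k$ be the infimum, over partitions of $\mathcal P$ into $k$ classes, of the largest class diameter in the divergence $-2\log\int\sqrt{\mathrm dP\,\mathrm dQ}$.

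**Theorem 3.2.** *(a) Every family satisfies $\Delta(\mathcal P)\le C\big(\mathsf C+\sum_{k\le\lfloor\mathsf C\rfloor+1}\mathsf D_k\big)$.*

*(b) Suppose that $\mathcal P\subseteq\{P^s:0\le s\le L\}$ with $L\ge1$, where*
$$
\chi^2(P^s\|P^t)\le2\ \text{ if }|s-t|\le1,\qquad \mathrm{KL}(P^s\|P^t)\le1+t-s\ \text{ if }s\le t .
$$
*Then $\Delta(\mathcal P)\le CL$.*

Part (a) removes a $\log\log\mathsf C$ factor from Liang and Han (2025, Theorem 1.3). Part (b) avoids the logarithm that summing over scales can introduce.

**Corollary 3.3.** *Let $n\ge2$ and $\mu\ge1$.*

1. *For $\mathcal P=\{\mathcal N(\theta,I_d):|\theta|\le\mu\}$ with $d\ge2$, we have $\Delta_n(\mathcal P)\asymp\min\{n,\mu^d\}$, with constants depending only on $d$.*
2. *For $\mathcal P=\{\mathcal N(0,\sigma^2):|\log\sigma|\le\mu\}$, we have $\Delta_n(\mathcal P)\asymp\min\{n,\mu\}$.*

The previous upper bounds on $\Delta(\mathcal P)$ were $\mu^2\log\mu$ for $d=2$, $\mu^d\log\log\mu$ for $d\ge3$, and $\mu\log\mu$ for the scale family (Liang and Han, 2025, Corollary 1.6).

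## 4 Related Work

For point masses, the problem is the classical comparison of sampling with and without replacement (Stam, 1978; Diaconis and Freedman, 1980). Bounds independent of $n$ were first obtained in special noisy models by Ding (2022) and by Tang and Polyanskiy (2023).

The general theory is due to Han and Niles-Weed (2024), who also derived a noisy de Finetti theorem. We use their permanent identity, their expansion by degree and their complex Gaussian representation. Liang and Han (2025) is the closest work. They found the worst-case rates for univariate Gaussian location, Poisson and certain discrete families. For the first two they also treated finite $n$, using test functions specific to each model.

For dense doubly stochastic matrices, McCullagh (2014) gave an asymptotic determinantal approximation of the permanent. Theorem B.1 gives a non-asymptotic upper bound of the same form. Diagonal matrices were used to bound positive semidefinite permanents by Anari et al. (2017).

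Our other tools are classical. Lemma B.3 is a consequence of Talagrand (1996), in the spirit of Bobkov and Götze (1999). The use of characteristic functions to bound small-ball probabilities follows Esseen (1966). The integration by parts in Lemma C.3 is the classical Bogoliubov inequality of Mermin (1967).

## 5 Examples

**Private symbols.** Let $P_i=(1-p)\delta_0+p\delta_i$ with $p\le1/2$. Then $B=p(I-J)$ and $\Psi\asymp np^2$, whereas the logarithm of the bound (1) is of order $np$. For $n^{-1}\ll p\ll n^{-1/2}$, that bound diverges although $\chi^2\to0$.

**Urns.** Let the $P_i$ be point masses on at least two colours, with $n_a$ copies of colour $a$. Then $B$ is a projection with diagonal entries $1/n_a-1/n$, and
$$
\Psi(B)=\sum_a\Big(1-\frac{n_a}n\Big)\log\frac{e\,n\,n_a}{n-n_a}.
$$
The compositions $(1,n-1)$ and $(n/2,n/2)$ have identical spectra. They give $\Psi\asymp1$ and $\Psi\asymp\log n$ respectively, as Stirling's formula confirms. A finite-sample characterization must therefore use the eigenvectors.

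## 6 Conclusion

One functional of the overlap matrix determines the error of the mean-field approximation, for every instance and every subsample size. We have not optimized the constants. We also leave open whether $1-\mathrm{TV}$ always decays exponentially in $\Psi$, since Theorem 2.2 gives only a polynomial upper bound.

## References

- Anari, N., Gurvits, L., Oveis Gharan, S. and Saberi, A. (2017). Simply exponential approximation of the permanent of positive semidefinite matrices. *FOCS*.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*
- Ding, Y. (2022). Ph.D. thesis, as cited in Liang and Han (2025).
- Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*.
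- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, version of September 2026.
- Lieb, E. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. *Studies in Mathematical Physics*.
- McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.*
- Mermin, N. D. (1967). Absence of ordering in certain classical systems. *J. Math. Phys.*
- Milne, S. (1980). Peano curves and smoothness of functions. *Adv. Math.*
- Stam, A. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica*.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
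- Tang, J. and Polyanskiy, Y. (2023). Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory*.

## A Proof of the upper bound

For $M\in\mathcal M$ and independent uniform permutations $\pi,\pi'$, set
$$
a_\ell(M)=\mathbb E\prod_{j\le\ell}nM_{\pi(j)\pi'(j)},\qquad
\Phi(M)=\frac{n^n}{n!}\operatorname{per}(J+M)=\sum_{\ell=0}^n\binom n\ell a_\ell(M).
$$
If $nM$ is the Gram matrix of vectors $v_i$, then $a_\ell(M)=|\mathbb E\,v_{\pi(1)}\otimes\dots\otimes v_{\pi(\ell)}|^2$. Hence $a_\ell$ is nonnegative and homogeneous of degree $\ell$, with $a_0=1$ and $a_1=0$.

**Lemma A.1.** *We have $1+\chi^2(\mathbb P_m\|\mathbb Q_m)\le\Phi(\rho B)^2$.*

*Proof.* The likelihood ratio equals
$$
\sum_{S\subseteq[m]}\mathbb E_\pi\prod_{j\in S}n\tilde w_{\pi(j)}(x_j).
$$
Its terms are orthogonal in $L^2(\mathbb Q_m)$, so (2) gives $\chi^2=\sum_{\ell\ge2}\binom m\ell a_\ell(B)$. Since $m\ge2$,
$$
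\binom m\ell\Big/\binom n\ell\le\frac mn\rho^{\ell-1}\le2\rho^\ell .
$$
Therefore $1+\chi^2\le2\Phi(\rho B)-1\le\Phi(\rho B)^2$. ∎

**Theorem A.2.** *Every $M\in\mathcal M$ satisfies $\log\Phi(M)\le C\Psi(M)$.*

*Proof.* We first prove the bound with an additive constant, and then remove the constant.

**Part 1.** The function $G_i$ is nondecreasing and at most $1/(1-t)$. Thus $t_i=\sup\{t<1:G_i(t)\le2\}$ lies in $[1/2,1]$, and
$$
\sum_i\Big(1-t_i+\int_0^{t_i}G_i(t)\,\mathrm dt\Big)\le2\Psi(M).\tag{4}
$$
Let $D=\operatorname{diag}(\sqrt{t_i})$ and $H=D^{1/2}(J+M)D^{1/2}$. Then $0\preceq H\preceq I$, and
$$
\log\operatorname{per}(J+M)=\log\operatorname{per}H-\tfrac12\sum_i\log t_i\le\log\operatorname{per}H+\sum_i(1-t_i).
$$

Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$. As $J$ has rank one, $h_{i+1}$ is at most the $i$-th eigenvalue of $D^{1/2}MD^{1/2}$. The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(D^{1/2}MD^{1/2})^r\le\operatorname{tr}(D^rM^r)$ for positive semidefinite $D,M$ and $r\ge1$. Consequently,
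$$
\sum_{i\ge2}-\log(1-h_i^2)\le\sum_{k\ge1}\frac{\operatorname{tr}(D^{2k}M^{2k})}k=\sum_i\int_0^{t_i}G_i(t)\,\mathrm dt .
$$
Applying Theorem B.1 to $H$ and using (4), we obtain
$$
\log\Phi(M)\le\log2+C\Psi(M).\tag{5}
$$

**Part 2.** If $\operatorname{tr}M^2\ge1/4$, the term $\log2$ is absorbed by (3). The case $M=0$ is trivial. Otherwise, put $s=(4\operatorname{tr}M^2)^{-1/2}>1$. Then $\|sM\|\le1/2$, and (3) gives $\Psi(sM)\le1/3$. By the properties of $a_\ell$ and (5),
$$
\Phi(M)-1\le s^{-2}\big(\Phi(sM)-1\big)\le C\operatorname{tr}M^2\le C\Psi(M).\qquad∎
$$

Lemma A.1 and Theorem A.2 prove the last inequality of Theorem 2.1. The middle inequality is Jensen's.

## B Extension of the spectral bound on permanents

**Theorem B.1.** *Let $H$ be real symmetric with eigenvalues $1\ge h_1\ge\dots\ge h_n\ge0$. Then*
$$
\frac{n^n}{n!}\operatorname{per}H\le2\prod_{i\ge2}(1-h_i^2)^{-C}.
$$

*Proof.* We may assume that $h_2<1$. Let $v_i$ be real orthonormal eigenvectors, and let $\xi_i$ be independent standard complex Gaussians. Wick's formula states that
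$$
\operatorname{per}H=\mathbb E\prod_j|Y_j|^2,\qquad Y=\sum_i\sqrt{h_i}\,\xi_iv_i .
$$
Adding an independent circular Gaussian vector to $Y$ leaves the conditional mean of $\prod_jY_j$ unchanged. By Jensen's inequality it cannot decrease this moment, so we may assume that $h_1=1$.

Let $\varepsilon_0$ be the constant of Lemma B.2, and put $\mathcal L=\{i\ge2:h_i>\varepsilon_0/2\}$. Write $Y=y+V$, where $y$ collects the indices in $\{1\}\cup\mathcal L$. Let $S$ be the covariance of $V$, and let $r=|y|^2$. For $\tau\ge1/2$, Lemma B.2 applied to $y/\sqrt\tau$ and $S/\tau$ gives
$$
\mathbb E\Big[\prod_j|Y_j|^2\,\Big|\,y\Big]\le\tau^n\exp\big(r/\tau-n+C\operatorname{tr}S^2\big).
$$
We choose $\tau=\max\{r/n,1/2\}$.

Now $r=|\xi_1|^2+R$, where $R=\sum_{i\in\mathcal L}h_i|\xi_i|^2$ and $|\xi_1|^2$ is standard exponential. The density of $r$ is therefore at most
$$
e^{-r}\,\mathbb Ee^R=e^{-r}\prod_{i\in\mathcal L}(1-h_i)^{-1}.
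$$
Since $(2\sqrt e)^{-n}\le e^{-n}\le n!/n^n$, we also have
$$
\int_{n/2}^\infty(r/n)^ne^{-r}\,\mathrm dr+\int_0^{n/2}2^{-n}e^{r-n}\,\mathrm dr\le\frac{n!}{n^n}+(2\sqrt e)^{-n}\le\frac{2\,n!}{n^n}.
$$
Hence
$$
\frac{n^n}{n!}\operatorname{per}H\le2e^{C\operatorname{tr}S^2}\prod_{i\in\mathcal L}(1-h_i)^{-1}.
$$
Finally, $h^2\le-\log(1-h^2)$ for $0\le h<1$, and $-\log(1-h)\le-(1+2/\varepsilon_0)\log(1-h^2)$ for $\varepsilon_0/2<h<1$. ∎

**Lemma B.2.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $V$ be a centred circular Gaussian vector in $\mathbb C^n$ with real covariance $S$, where $\|S\|\le\varepsilon_0$. If $y\in\mathbb C^n$ and $Sy=0$, then*
$$
\mathbb E\prod_j|y_j+V_j|^2\le\exp\big(|y|^2-n+C\operatorname{tr}S^2\big).
$$

*Proof.* Let $u_0(z)=1+\log|z|^2-|z|^2\le0$. Fix a smooth nondecreasing function $\zeta$ with $\zeta(s)\ge s$, such that $\zeta(s)=s$ for $s\ge-1$ and $\zeta(s)=-2$ for $s\le-3$.

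The function $u=\zeta\circ u_0$ is constant near $0$ and near infinity. It is therefore smooth on $\mathbb C=\mathbb R^2$, with bounded derivatives of every order. It satisfies
$$
u_0\le u\le0,\qquad|\nabla u|^2\le C|u|,\qquad|\Delta u+4|\le C|u|,\tag{6}
$$
where $\Delta$ is the Laplacian. The second property holds for every nonpositive function with bounded Hessian. For the third, $\Delta u=-4$ on $\{u_0>-1\}$, and $|u|\ge1$ elsewhere.

Since $V$ is orthogonal to $y$,
$$
\prod_j|y_j+V_j|^2\le\exp\big(|y|^2-n+f(V)\big),\qquad f(v)=|v|^2+\sum_ju(y_j+v_j).
$$
Write $V=Tg$, where $g$ is standard Gaussian in $\mathbb R^{2n}$ and $T=(S/2)^{1/2}\otimes I_2$. Put $F(g)=f(Tg)$ and $b=\sum_j|u(y_j)|$. The Hessian of $f$ is block diagonal with bounded blocks, so
$$
\|\nabla^2F\|\le C\varepsilon_0,\qquad\|\nabla^2F\|_{\mathrm{HS}}^2\le C\operatorname{tr}S^2 .
$$

Each $V_j$ is isotropic in the plane, with variance $S_{jj}/2$ per coordinate. Taylor's formula gives
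$$
\mathbb Eu(y_j+V_j)=u(y_j)+\tfrac14S_{jj}\Delta u(y_j)+O(S_{jj}^2),\qquad
\mathbb E\nabla u(y_j+V_j)=\nabla u(y_j)+O(S_{jj}).
$$
We have $\mathbb E|V|^2=\sum_jS_{jj}$, $S_{jj}\le\varepsilon_0$ and $\sum_jS_{jj}^2\le\operatorname{tr}S^2$. Together with (6), this yields
$$
\mathbb EF\le-(1-C\varepsilon_0)b+C\operatorname{tr}S^2,\qquad|\mathbb E\nabla F|^2\le C\varepsilon_0(b+\operatorname{tr}S^2).
$$
The Gaussian Poincaré inequality gives $\mathbb E|\nabla F|^2\le|\mathbb E\nabla F|^2+\mathbb E\|\nabla^2F\|^2_{\mathrm{HS}}$. For $\varepsilon_0$ small enough, Lemma B.3 now shows that
$$
\log\mathbb Ee^F\le-(1-C\varepsilon_0)b+C\operatorname{tr}S^2\le C\operatorname{tr}S^2.\qquad∎
$$

**Lemma B.3.** *Let $g$ have the standard Gaussian law $\gamma$, and let $F$ be smooth with $\|\nabla^2F\|\le1/2$. Then $\log\mathbb Ee^{F(g)}\le\mathbb EF(g)+\mathbb E|\nabla F(g)|^2$.*

*Proof.* Let $\nu\propto e^F\gamma$, so that $\log\mathbb Ee^F=\int F\,\mathrm d\nu-\mathrm{KL}(\nu\|\gamma)$. By Talagrand (1996), there is a coupling of $g'\sim\nu$ and $g\sim\gamma$ with $\mathbb E|g'-g|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. It remains to take expectations in
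$$
F(g')-\tfrac12|g'-g|^2\le F(g)+\langle\nabla F(g),g'-g\rangle-\tfrac14|g'-g|^2\le F(g)+|\nabla F(g)|^2.\qquad∎
$$

## C Proof of the lower bound

Throughout this section, $M=\rho B$. We use the variational inequality
$$
\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g,\qquad g\text{ bounded}.\tag{7}
$$

**Lemma C.1.** *We have $\mathrm{KL}(\mathbb P_m\|\mathbb Q_m)\ge\operatorname{tr}M^2/8$.*

*Proof.* By the chain rule, the divergence equals $\sum_{j=1}^{m-1}\mathrm{KL}(\mathbb P_{j+1}\|\mathbb P_j\otimes\bar P)$. For the $j$-th term, take
$$
g=-\frac12\sum_{l\le j}\langle\tilde w(X_{j+1}),\tilde w(X_l)\rangle .
$$
Each inner product is at least $-1/n$, because $w$ is a probability vector. Thus $g\le1/2$ and $e^g\le1+g+g^2$.

Under $\mathbb P_{j+1}$, the identities (2) give $\mathbb Eg=j\operatorname{tr}B^2/(2n(n-1))$. Under $\mathbb P_j\otimes\bar P$, they give $\mathbb Eg=0$ and
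$$
\mathbb Eg^2=\frac{j\operatorname{tr}B^2}{4n^2}-\frac{j(j-1)\operatorname{tr}B^3}{4n^2(n-1)}\le\frac{j\operatorname{tr}B^2}{4n(n-1)}.
$$
By (7), the $j$-th term is at least $j\operatorname{tr}B^2/(4n(n-1))$. Sum over $j$ and use $m/n\ge\rho$. ∎

**Lemma C.2.** *There is a bounded randomized statistic $T\ge0$ such that, with $\Lambda=-\log\mathbb E_{\mathbb Q_m}e^{-T}$,*
$$
\mathbb E_{\mathbb P_m}T\le\operatorname{tr}M^2,\qquad\Psi(M)\le6\operatorname{tr}M^2+C\Lambda .
$$

*Proof.* Let $\Pi$ be the spectral projection of $M^2$ onto its eigenvalues above $1/2$. Its rank $r$ is at most $2\operatorname{tr}M^2$. If $r=0$, then $\Psi(M)\le2\operatorname{tr}M^2$, and we take $T=0$. Assume now that $r\ge1$. Then $\operatorname{tr}M^2>1/2$ and $m/n\ge\rho>1/2$.

Given the sample, draw labels $Z_j\sim w(X_j)$ independently. Define
$$
K=\sum_{j\le m}(e_{Z_j}-\mathbf 1/n),\qquad
\Gamma_s=\Pi\big(I-M^2+(s+1/n)I\big)^{-1},\qquad T=\tfrac12K^\top\Gamma_0K .
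$$
Under $\mathbb P_m$, each label is uniform, and (2) gives
$$
\mathbb E\,KK^\top=\frac mn(I-J-\rho B^2)\preceq I-M^2 .
$$
Hence $\mathbb E_{\mathbb P_m}T\le r/2\le\operatorname{tr}M^2$.

Under $\mathbb Q_m$, the labels are i.i.d. uniform. Let $\theta\sim\mathcal N(0,\Gamma_0)$, and put
$$
U(\theta)=\frac1{2n}\sum_{a,b}\big(1-\cos(\theta_a-\theta_b)\big).
$$
Then $e^{-T}=\mathbb E_\theta e^{\mathrm i\langle\theta,K\rangle}$ and $|n^{-1}\sum_ae^{\mathrm i\theta_a}|^2=1-2U/n$. Therefore
$$
\mathbb E_{\mathbb Q_m}e^{-T}\le\mathbb E_\theta(1-2U/n)^{m/2}\le\mathbb E_\theta e^{-U/2}.
$$

The vectors $g_a=\Gamma_s^{1/2}e_a$ sum to zero, and $\sum_ag_ag_a^\top=\Gamma_s\preceq nI$. On the range of $\Pi$, we have $\Gamma_s=(\Gamma_0^{-1}+sI)^{-1}$. Lemmas C.3 and C.4 thus yield
$$
\Lambda\ge\frac1{16\cdot34}\int_0^{1/2}\sum_a\min\{1,(\Gamma_s)_{aa}\}\,\mathrm ds.\tag{8}
$$

It remains to compare this integral with $\Psi(M)$. Substitute $t=1-2s$. For an eigenvalue $x>1/2$ of $M^2$ and $s\ge1/n$,
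$$
1-tx\ge1-x+s\ge\tfrac12(1-x+s+1/n).
$$
For $x\le1/2$, we have $x/(1-tx)\le2x$. Hence $M^2(I-tM^2)^{-1}\preceq2M^2+2\Gamma_s$ for $s\ge1/n$. The range $s<1/n$ contributes at most $2\le4\operatorname{tr}M^2$ to $\Psi(M)$. Altogether,
$$
\Psi(M)\le6\operatorname{tr}M^2+4\int_0^{1/2}\sum_a\min\{1,(\Gamma_s)_{aa}\}\,\mathrm ds,
$$
and (8) completes the proof. ∎

**Lemma C.3.** *Let $\theta\sim\mathcal N(0,\Gamma_0)$ in $\mathbb R^n$, and let $U$ be as above. Define $\Gamma_s=(\Gamma_0^{-1}+sI)^{-1}$ on the range of $\Gamma_0$, extended by zero, and put $q_{ab}(s)=(e_a-e_b)^\top\Gamma_s(e_a-e_b)$. Then*
$$
-\log\mathbb Ee^{-U/2}\ge\frac1{16n}\int_0^{1/2}\sum_{a,b}\min\{1,q_{ab}(s)\}\,\mathrm ds .
$$

*Proof.* Let $\mathbb E_s$ denote expectation under the density proportional to $e^{-H_s}$ on the range of $\Gamma_0$, where $H_s=\frac12\theta^\top\Gamma_0^{-1}\theta+sU$. The left side equals $\int_0^{1/2}\mathbb E_sU\,\mathrm ds$.

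For any direction $v$, we have $\partial_v^2U\le(2n)^{-1}\sum_{a,b}(v_a-v_b)^2\le|v|^2$. Fix $a,b$, write $q=q_{ab}(s)$, and take $v=\Gamma_s(e_a-e_b)$. Integration by parts gives
$$
\mathbb E_s(\partial_vH_s)^2=\mathbb E_s\partial_v^2H_s\le q,\qquad
q\,\mathbb E_s\cos(\theta_a-\theta_b)=\mathbb E_s\big[\sin(\theta_a-\theta_b)\,\partial_vH_s\big].
$$
Put $x=1-\mathbb E_s\cos(\theta_a-\theta_b)$. By Cauchy–Schwarz and $\sin^2\le2(1-\cos)$, we get $q(1-x)^2\le2x$. Therefore $x\ge\min\{1,q\}/8$. Sum over $a,b$ and integrate. ∎

**Lemma C.4.** *If $g_1,\dots,g_n$ satisfy $\sum_ag_a=0$ and $\sum_ag_ag_a^\top\preceq nI$, then*
$$
\sum_a\min\{1,|g_a|^2\}\le34D,\qquad D=\frac1n\sum_{a,b}\min\{1,|g_a-g_b|^2\}.
$$

*Proof.* The claim is clear if $D\ge n/2$. Otherwise, choose $b$ with $\sum_a\min\{1,|g_a-g_b|^2\}\le D$. The set $O=\{a:|g_a-g_b|>1\}$ has at most $D$ elements. For a unit vector $e$ with $\langle g_b,e\rangle=|g_b|$, Cauchy–Schwarz gives
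$$
(n-|O|)\,|g_b|=\sum_{a\notin O}\langle g_b-g_a,e\rangle-\sum_{a\in O}\langle g_a,e\rangle\le2\sqrt{nD}.
$$
Thus $n|g_b|^2\le16D$. Now sum the inequality $\min\{1,|g_a|^2\}\le2\min\{1,|g_a-g_b|^2\}+2|g_b|^2$ over $a$. ∎

**Proof of the first inequality of Theorem 2.1.** The labels in Lemma C.2 are drawn by the same kernel under both laws. Data processing and (7) with $g=-T$ give $\Lambda\le\mathrm{KL}(\mathbb P_m\|\mathbb Q_m)+\operatorname{tr}M^2$. Combining this with Lemmas C.1 and C.2 proves that $\Psi(M)\le C\,\mathrm{KL}(\mathbb P_m\|\mathbb Q_m)$. ∎

## D Proof of Theorem 2.2

We use the standard inequalities
$$
1-\mathrm{TV}(P,Q)=\int\min(\mathrm dP,\mathrm dQ)\ge\frac12\Big(\int\sqrt{\mathrm dP\,\mathrm dQ}\Big)^2\ge\frac12e^{-\mathrm{KL}(P\|Q)}.\tag{9}
$$
Together with Theorem 2.1, they give the lower bound on $1-\mathrm{TV}$. For the upper bound, we may assume that $\Psi\ge144$. Write $b=\operatorname{tr}B^2$.

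**Case $b\ge\sqrt\Psi$.** Let $W=\sum_{j\ne l}\langle\tilde w(X_j),\tilde w(X_l)\rangle$. Under $\mathbb Q_n$, it has mean zero and variance at most $2b$.

Since $W$ is symmetric, its law under $\mathbb P_n$ can be computed with independent $X_j\sim P_j$. Its mean is then $-b$. In its Hoeffding decomposition, the linear terms are the centred versions of $-2\langle\tilde w(X_j),Be_j\rangle$. As $|\tilde w|\le1$, their total variance is at most $4b$. The quadratic terms contribute at most
$$
2\sum_{j,l}\iint\langle\tilde w(x),\tilde w(x')\rangle^2\,\mathrm dP_j(x)\,\mathrm dP_l(x')=2b .
$$
Thresholding $W$ at $-b/2$ and applying Chebyshev's inequality gives $1-\mathrm{TV}\le32/b\le32\Psi^{-1/2}$.

**Case $b<\sqrt\Psi$.** Lemma C.2 gives $\Lambda\ge c\Psi$. By Markov's inequality, the event $\{T\le\Lambda/2\}$ has probability at most $e^{-\Lambda/2}$ under $\mathbb Q_n$. Its complement has probability at most $2b/\Lambda$ under $\mathbb P_n$. The sum is at most $C\Psi^{-1/2}$.

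**The three criteria.** Part 3 follows from the two bounds on $1-\mathrm{TV}$.

If $\Psi$ is bounded, contiguity follows from $\mathbb P_n(E)^2\le(1+\chi^2)\,\mathbb Q_n(E)$. If $\Psi$ is unbounded, then $\mathrm{TV}\to1$ along a subsequence, which excludes contiguity. This proves part 2.

If $\Psi\to0$, then $\mathrm{TV}\to0$ by Pinsker's inequality. Conversely, suppose that $\mathrm{TV}\to0$. Then $\Psi$ is bounded by part 2. The likelihood ratios are therefore bounded in $L^2(\mathbb Q_n)$, and they tend to 1 in probability. Uniform integrability gives $\mathrm{KL}\to0$, hence $\Psi\to0$. ∎

## E Details on the worst-case bounds

**Proof of Theorem 3.1.** The upper bound follows from Theorem 2.1 and (3). For the lower bound, repeat each member of an instance $k$ times. This replaces $B$ by $B\otimes(\mathbf 1\mathbf 1^\top/k)$, and $\Psi$ by $\sum_i\int_0^1\min\{k,G_i(t)\}\,\mathrm dt$. As $k\to\infty$, this increases to $-\log\det(I-B^2)$. ∎

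**Proof of Theorem 3.2.** By Theorem 3.1, it suffices to bound $-\log\det(I-B)$ for an arbitrary instance.

Equip $\mathbb R^n$ with the inner product $\langle f,g\rangle=n^{-1}\sum_if_ig_i$. For $f\in\mathbb R^n$, set $\hat f=\sum_if_iw_i$ and $\eta_i=\int(f_i-\hat f)^2\,\mathrm dP_i$. Expanding the square shows that
$$
\mathcal E(f):=\langle f,(I-A)f\rangle=\frac1n\sum_i\eta_i .
$$
For $\alpha,\beta\ge0$, the inequality $(f_i-f_j)^2\le2(f_i-\hat f)^2+2(f_j-\hat f)^2$ yields
$$
(f_i-f_j)^2\int\min(\alpha\,\mathrm dP_i,\beta\,\mathrm dP_j)\le2\alpha\eta_i+2\beta\eta_j.\tag{10}
$$
Consider a partition of $[n]$ such that $\int\min(\mathrm dP_i,\mathrm dP_j)\ge\delta$ within each class. Let $\bar f$ replace $f$ by its class averages. Averaging (10) within classes, with $\alpha=\beta=1$, gives
$$
\|f-\bar f\|^2\le(2/\delta)\,\mathcal E(f).\tag{11}
$$

**Part (a).** By (9), (11) and the Courant–Fischer theorem, $1-\lambda_{k+1}\ge e^{-\mathsf D_k}/4$. At most $2\mathsf C$ eigenvalues of $B$ exceed $1/2$. Hence
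$$
-\log\det(I-B)\le2\mathsf C+\sum_{1\le k\le2\mathsf C}(\mathsf D_k+\log4).
$$
The claim follows because $\mathsf D_k$ is nonincreasing.

**Part (b).** Write $P_i=P^{s_i}$, and group the indices by $a=\lfloor s_i\rfloor$. There are $q\le L+1$ nonempty classes, with proportions $p_a$. By (9), inequality (11) holds with $\delta=e^{-2}/2$. If $i$ lies in class $a$, convexity gives
$$
A_{ii}\le\frac1{np_a}\max_{j\text{ in class }a}\big(1+\chi^2(P_i\|P_j)\big)\le\frac3{np_a}.
$$
Thus $\operatorname{tr}A\le3q$.

*Pairs of classes.* Take $i,j$ in classes $a<b$. Then
$$
\int\log^+\frac{\mathrm dP_i}{\mathrm dP_j}\,\mathrm dP_i\le\mathrm{KL}(P_i\|P_j)+1\le4(b-a).
$$
By Markov's inequality, $\mathrm dP_j\ge e^{-8(b-a)}\mathrm dP_i$ on a set of $P_i$-measure at least $1/2$. Averaging (10) over the two classes, with $\alpha=p_a$ and $\beta=p_b$, gives
$$
\kappa_{ab}(\bar f_a-\bar f_b)^2\le4\,\mathcal E(f),\qquad\kappa_{ab}=\min\{p_a,\,p_be^{-8(b-a)}\}.\tag{12}
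$$

*A spanning tree.* Call a class $a$ a *record* if $p_ae^{-8a}\ge p_be^{-8b}$ for all $b>a$. Join each other class $a$ to some $b>a$ that violates this condition, so that $\kappa_{ab}=p_a$. Join consecutive records $a<b$, for which $\kappa_{ab}=p_be^{-8(b-a)}$. These edges form a spanning tree of the classes, and
$$
\prod_{e}\kappa_e\ge e^{-8L}\prod_ap_a.\tag{13}
$$

*The determinant.* By (11) and (12), $I-A$ is invertible on $\mathbf 1^\perp$. Let $R\succeq I$ be its inverse there. Let $\Pi$ be the orthogonal projection onto the class-constant vectors in $\mathbf 1^\perp$. Denote by $r_1\ge\dots\ge r_{q-1}\ge1$ the eigenvalues of the compression of $R$ to this subspace.

The vectors $\ell_e=\mathbf 1_a/p_a-\mathbf 1_b/p_b$, for tree edges $e=ab$, form a basis of the subspace. By Cauchy–Binet, their Gram determinant is $\sum_a\prod_{b\ne a}p_b^{-1}=\prod_ap_a^{-1}$. Inequality (12) says that $\langle\ell_e,R\ell_e\rangle\le4/\kappa_e$. Hadamard's inequality and (13) then give
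$$
\prod_kr_k=\frac{\det(\langle\ell_e,R\ell_{e'}\rangle)}{\det(\langle\ell_e,\ell_{e'}\rangle)}\le4^qe^{8L}.
$$

By (11), $R^{1/2}(I-\Pi)R^{1/2}\preceq CI$, so $R\preceq R^{1/2}\Pi R^{1/2}+CI$. Hence $(1-\lambda_{k+1})^{-1}\le r_k+C\le(1+C)r_k$ for $k<q$. Every remaining eigenvalue satisfies $(1-\lambda)^{-1}\le C$, and therefore $-\log(1-\lambda)\le C\lambda$. Summing,
$$
-\log\det(I-B)\le Cq+8L+C\operatorname{tr}A\le CL.\qquad∎
$$

**Proof of Corollary 3.3.** The upper bound $Cn$ follows from Theorem 2.1 and (3).

For the location family, take a Peano curve $\varphi$ from $[0,1]$ onto $[-1,1]^d$ with $|\varphi(s)-\varphi(t)|\le K_d|s-t|^{1/d}$ (Milne, 1980). Put $L=(K_d\mu)^d$ and $\theta_s=\mu\varphi(s/L)$. Then $|\theta_s-\theta_t|\le|s-t|^{1/d}$. Here $\chi^2=e^{|\theta_s-\theta_t|^2}-1$ and $\mathrm{KL}=|\theta_s-\theta_t|^2/2$, so Theorem 3.2(b) applies for $d\ge2$.

For the scale family, put $L=20\mu$ and $\sigma_s=e^{-\mu+s/10}$. With $v=\sigma_s^2/\sigma_t^2$, we have $\chi^2=(v(2-v))^{-1/2}-1\le2$ when $|s-t|\le1$. For $s\le t$, we have $\mathrm{KL}=(v-1-\log v)/2\le(t-s)/10$. Theorem 3.2(b) applies again.

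For the lower bounds, choose $k\le n$ distinct parameters $\theta_i\in\mathbb Z^d$, or $\log\sigma_i\in\mathbb Z$. We can take $k$ of order $\min\{n,\mu^d\}$, or $\min\{n,\mu\}$, respectively. Let $E_i$ be the unit cube centred at $\theta_i$, or the set $\{x:\sigma_i\le|x|<e\sigma_i\}$.

By translation or scale invariance, $\sum_jP_j(E_i)\le1$, and $P_i(E_i)$ equals a constant $\beta>0$ depending only on $d$. Cauchy–Schwarz gives
$$
A_{ii}\ge\frac{P_i(E_i)^2}{\sum_jP_j(E_i)}\ge\beta^2,\qquad\text{so}\qquad\operatorname{tr}B^2\ge\beta^4k-1 .
$$
Theorem 2.1 and (3) now give the claimed order when $k\ge2\beta^{-4}$. For smaller $k$, a fixed pair of distinct members of the family already gives a positive constant. ∎
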